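# The communication complexity of distributed learning with fixed quantizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the basic form of gradient compression, a worker applies the same randomized quantizer to its gradient in every round. We ask how fast such workers can solve a smooth, strongly convex problem when the quantizer is designed optimally and the master may run any algorithm. Suppose that the condition number is bounded and the number of workers $m$ lies between a multiple of $\log^2(1/\varepsilon)$ and a small power of $1/\varepsilon$. We prove that accuracy $\varepsilon$ in dimension $d$ then costs $\Theta(d\log^2(1/\varepsilon)/\log m)$ bits per worker. The best fixed quantizer thus saves only a factor of order $\log m$ over sending every gradient at the target precision, whereas adaptive quantizers need $O(d\log(1/\varepsilon))$ bits. We also prove that no fixed quantizer with finite messages permits linear convergence, even with two workers. For a fixed number of strongly convex workers this is sharp: every rate $e^{-o(K)}$ in $K$ rounds is attainable with one-bit messages.

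## 1. Introduction

Consider the problem

$$\underset{x\in\mathbb R^d}{\text{minimize}}\quad f(x)=\sum_{i=1}^m f_i(x),\tag{1.1}$$

where worker $i$ holds the smooth convex loss $f_i$ and a master maintains the decision vector. Khirirat, Feyzmahdavian and Johansson [1] analyze the iteration

$$x_{k+1}=x_k-\gamma\sum_{i=1}^m Q\big(\nabla f_i(x_{k-\tau_k^i})\big),\tag{1.2}$$

in which $Q$ is an unbiased random quantizer (URQ) and $\tau_k^i$ are delays. They call it D-QGD in the synchronous case and Q-IAG in general. The workers in (1.2) keep no memory, use no iteration counter, and pass every gradient through the same random map. We call such a map a *fixed quantizer*.

The guarantees in [1] for (1.2) stop at a neighborhood of the minimizer $x^\star$. The gradients $\nabla f_i(x^\star)$ need not vanish, so the quantization noise persists. The standard ways to restore linear convergence change the workers, either by giving them memory [7, 8] or by shrinking their quantization grid over time [2–6].

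We keep the workers of (1.2) and allow everything else to change. The quantizer can be designed freely. The master can store all messages, decode them jointly and choose any iterates. How many bits does this architecture need, and can it converge linearly?

**Contributions.** For many workers, we determine the communication complexity up to factors that depend only on the condition number. It is $\Theta(d\log^2(1/\varepsilon)/\log m)$ bits per worker (Corollary 4.3). The lower bound allows biased, correlated, worker-specific and variable-length quantizers, and arbitrary delays. The upper bound can be attained with a sign-preserving URQ. For any fixed $m\ge2$, we show that linear convergence is impossible (Theorem 5.1). When each $f_i$ is strongly convex, every subexponential rate is possible (Theorem 5.2).

**Related work.** Tsitsiklis and Luo [2] and Alistarh and Korhonen [4] prove lower bounds of order $d\log(1/\varepsilon)$ bits per worker for unrestricted protocols. For bounded condition number and small $\varepsilon$, adaptive quantizers attain this order [3, 4]; see also [5]. To our knowledge, no larger bound was known for general fixed quantizers with an arbitrary master. Ours is larger by a factor $\log(1/\varepsilon)/\log m$.

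Michelusi, Scutari and Lee [6] show that a quantizer with finitely many outputs cannot have a small purely relative error. This excludes one hypothesis used to prove linear rates, but it does not bound what a master can achieve. Indeed, memory at the master alone gives linear convergence if workers send random coordinates as exact real numbers [9]. Mayekar and Tyagi [10] prove lower bounds for quantized stochastic oracles, where rates are polynomial even without quantization. Limits of static quantizers in feedback control go back to Delchamps [11].

Our lower bounds borrow pointer chasing [12], the indexing argument behind round elimination [13], and probabilistic zero-chains [14]. The master in our first upper bound is a form of SVRG [15]. Its logarithmic gain on long sums was observed by Hannah, Liu, O'Connor and Yin [16].

## 2. Notations and Assumptions

The norm is Euclidean, $B(x,r)$ is the open ball, $e_l$ is the $l$th coordinate vector, and $v^l$ is the $l$th entry of $v$. The symbol $\log$ denotes the base-two logarithm, and mutual information $I(\cdot\,;\cdot)$ is measured in bits. Constants $C_\kappa$ depend only on $\kappa$ and may change from line to line. We normalize (1.1) as follows.

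**Assumption 2.1.** Each $f_i$ is convex, $\nabla f_i$ is $1$-Lipschitz, and $\|\nabla f_i(0)\|\le1$.

**Assumption 2.2.** The average $f/m$ is $(1/\kappa)$-strongly convex.

Let $\mathcal F(\kappa)$ be the class of problems satisfying both assumptions. Let $\mathcal F^+(\kappa)$ be the subclass in which every $f_i$ is $(1/\kappa)$-strongly convex. In both classes $\|x^\star\|\le\kappa$, and $x\mapsto x-\nabla f(x)/m$ is a contraction with factor $1-1/\kappa$. We do not impose the data-sparsity assumption of [1].

## 3. Fixed quantization

Let $\omega_1,\omega_2,\dots$ be independent copies of a random seed $\omega$. The seed contains all the coins, private or shared, that the workers use in one round.

**Definition 3.1.** A *fixed quantizer* is a family $M=(M_1,\dots,M_m)$ of measurable maps $(v,\omega)\mapsto M_i(v,\omega)$ into the finite binary strings. For each $i$ and $\omega$, the possible outputs must form a prefix-free set. The quantizer has *rate* $b>0$ if $M_i(v,\omega)$ has expected length at most $b$ for all $i$ and all $v$ with $1/4\le\|v\|\le1$.

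We constrain the length only on this shell so that the lower bounds cover formats with an unbounded exponent.

In round $k=1,2,\dots$, the master publishes a point $x_k$ and selects delays $\tau_k^i\in\{0,\dots,k-1\}$. It then receives $\omega_k$ and the messages

$$M_i\big(\nabla f_i(x_{k-\tau_k^i}),\omega_k\big),\qquad i=1,\dots,m.$$

Its choices are arbitrary measurable functions of private coins and of what it received earlier. After $K$ rounds it outputs $x_{K+1}$. Delays imposed from outside, independently of the problem, are a special case. As in [1], only traffic towards the master is charged, and it is counted as message budget times rounds: $bK$ bits per worker.

**Definition 3.2.** The *optimal error* $\varepsilon_K(M,\mathcal F)$ is the infimum of those $\varepsilon$ for which some master guarantees $\mathbf P(\|x_{K+1}-x^\star\|\le\varepsilon)\ge3/4$ on every problem in $\mathcal F$.

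### 3.1. Examples of fixed quantizers

A URQ in the sense of [1] satisfies $\operatorname{supp}Q(v)\subseteq\operatorname{supp}v$, $\mathbf EQ(v)=v$ and $\mathbf E\|Q(v)\|^2\le\alpha\|v\|^2$. It is sign-preserving if $Q(v)^lv^l\ge0$ for all $l$.

Every URQ whose output is encoded by a finite string is a fixed quantizer. This includes the sparsifier, the ternary quantizer and the low-precision quantizer studied in [1], once their real-valued entries are rounded. Finite encodings of Top-$k$, random sketches and shared dithering are covered too. A fixed quantizer may be tuned to $d,m,\kappa$ and $\varepsilon$. Error feedback and shrinking grids are excluded, because their messages depend on the history or on $k$.

## 4. Convergence Analysis with Many Workers

Our main result shows that the error can decay at most like the exponential of a square root.

**Theorem 4.1.** *Let $K\ge1$ and $m\ge64K$. Every fixed quantizer $M$ of rate $b$ satisfies*

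$$\varepsilon_K\big(M,\mathcal F(2)\big)\ \ge\ \frac1{4d\,m^{13}}\;2^{-37\sqrt{bK\log m/d}}.$$

*Proof.* See Appendix B. ∎

In the proof, each hard loss acts as a lookup table: its gradient is constant on each ball of a packing. The entries read at one scale determine which ball matters at the next, so the scales must be resolved in order. A fixed quantizer cannot tell which digits of an entry the master needs, and must divide its bits among all scales.

The factor $\log m$ reflects a real gain, as the next result shows.

**Theorem 4.2.** *Let $b\ge2$, $0<\varepsilon\le1/2$ and $J=\log(1/\varepsilon)$. Suppose that $C_\kappa(1+dJ/b)^2\le m\le1/\varepsilon$. There is a fixed quantizer $M$, with expected length at most $b$ on every input, such that $\varepsilon_K(M,\mathcal F(\kappa))\le\varepsilon$ for some*

$$K\le C_\kappa\Big(J+\frac{dJ^2}{b\log m}\Big).$$

*The master uses no delays.*

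*Proof.* See Appendix C. ∎

The workers in this construction usually send one bit and occasionally send an accurate gradient. Appendix C also explains how to make their output a sign-preserving URQ. Together, the two theorems give the iteration and communication complexity.

**Corollary 4.3.** *Let $\kappa\ge2$, $b\ge2$ and $J=\log(1/\varepsilon)$. Suppose that*

$$m\ge C_\kappa(1+d/b)^2J^2\qquad\text{and}\qquad\varepsilon\le(4d\,m^{13})^{-2}.$$

*Let $K^\star$ be the least $K\ge1$ for which some fixed quantizer of rate $b$ has $\varepsilon_K(M,\mathcal F(\kappa))\le\varepsilon$, and let $B^\star=bK^\star$. If $b\le dJ/\log m$, then*

$$K^\star=\Theta_\kappa\Big(\frac{d\log^2(1/\varepsilon)}{b\log m}\Big),\qquad B^\star=\Theta_\kappa\Big(\frac{d\log^2(1/\varepsilon)}{\log m}\Big).$$

*The lower bounds also hold for larger $b$.*

*Proof.* See Appendix D. ∎

For $b\ge d$, the corollary needs only order $\log^2(1/\varepsilon)$ workers, whatever the dimension. Gradient descent with every gradient rounded to accuracy of order $\varepsilon$ uses $O_\kappa(d\log^2(1/\varepsilon))$ bits per worker. In the stated range, no choice of URQ, step-size, momentum or decoding rule improves on that bound by more than order $\log m$. Adaptive quantizers improve on it by order $\log(1/\varepsilon)$ [4].

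## 5. Convergence Analysis with a Fixed Number of Workers

Theorem 4.1 says nothing about $K\to\infty$ with $m$ fixed. In that limit a different obstruction applies, and it needs no bound on the rate.

**Theorem 5.1.** *Let $d\ge1$ and $m\ge2$. Every fixed quantizer $M$ satisfies*

$$\lim_{K\to\infty}\varepsilon_K\big(M,\mathcal F^+(4)\big)^{1/K}=1.$$

*Hence no master guarantees an error $C\rho^K$ with $\rho<1$.*

*Proof.* See Appendix E. ∎

No stronger asymptotic lower bound holds for all fixed quantizers on this class.

**Theorem 5.2.** *Fix $d,m,\kappa$ and a nonnegative sequence $\varphi_K=o(K)$. There is a fixed quantizer $M$ with one-bit messages such that $\varepsilon_K(M,\mathcal F^+(\kappa))\le e^{-\varphi_K}$ for all large $K$.*

*Proof.* See Appendix F. ∎

Here the transmitted bit oscillates as a function of the gradient, with a frequency that encodes the gradient's value. The master tests this frequency by perturbing the iterate. The perturbations are extremely small, so the result identifies the limit of the model and does not give a practical method.

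## 6. Conclusions and Future Work

With many workers, fixed quantizers cost a factor $\log(1/\varepsilon)/\log m$ more communication than adaptive ones, regardless of the master. With any $m\ge2$, they exclude linear convergence.

We have not optimized the numerical constants or the dependence on $\kappa$. The hard problems in Theorem 4.1 have components that are not strongly convex, and we do not know whether that bound holds on $\mathcal F^+(\kappa)$. The optimal rate on $\mathcal F(\kappa)$ for fixed $m$ also remains open.

## Appendix A. A counting lemma

Both lower bounds use a random problem, independent of the seeds and of the master's coins. It comes with nested balls $B_1\supseteq\dots\supseteq B_{T+1}=B(x^\star,r)$, where $r$ is deterministic. We let the protocol continue after round $K$ with $x_k=x_{K+1}$, and put

$$k_j=\min\{k:x_k\in B_j\}.$$

Given an integer $N\ge1$, call level $j\le T$ *fast* if $k_j<\infty$ and $k_{j+1}<k_j+N$.

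**Lemma A.1.** *Suppose that the problem always lies in $\mathcal F$ and that $NT\ge2K$. If the expected number of fast levels is at most $T/4$ for every master, then $\varepsilon_K(M,\mathcal F)\ge r$.*

*Proof.* If $\|x_{K+1}-x^\star\|<r$, then $1\le k_1\le\dots\le k_{T+1}\le K+1$. At most $K/N\le T/2$ levels are then not fast. By Markov's inequality this event has probability at most $1/2$. The same bound therefore holds for at least one realization of the problem. ∎

## Appendix B. Proof of Theorem 4.1

Set

$$T=\min\Big\{2K,\Big\lceil\sqrt{8Kb/(d\log m)}\Big\rceil\Big\},\qquad N=\lceil2K/T\rceil,\qquad n=8N.$$

Then $2K\le NT\le4K$, so $nT\le m/2$. We first recall a classical greedy construction in the spirit of Rogers [17].

**Lemma B.1.** *There is a lattice $\Lambda\subset\mathbb R^d$ with minimum distance at least $1$ and covering radius at most $2$.*

*Proof.* Start with $\mathbb Z^d$. While some $y\in\frac12\Lambda$ has distance at least $1$ from $\Lambda$, replace $\Lambda$ by $\Lambda\cup(y+\Lambda)$. This halves the covolume and keeps the minimum distance at least $1$, so the process stops. At the end, every point of $2^{-t-1}\Lambda$ is within $2^{-t}$ of $2^{-t}\Lambda$. Hence every point of the dense set $\bigcup_{t\ge0}2^{-t}\Lambda$ is within $2$ of $\Lambda$. ∎

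Let $\mathcal D=\{y\in\Lambda:\|y\|\le m^8\}$. Comparing volumes gives $|\mathcal D|\ge((m^8-2)/2)^d\ge m^{7d}$. For $0\le j\le T$, define

$$\lambda=\frac1{4m},\qquad h_j=\frac{m^{-13j}}d,\qquad a_j=\frac m2+\lambda n(T-j)\le m,\qquad s_j=a_jh_j.$$

**The random problem.** Call the first $nT$ workers *table workers*, and split them into $T$ groups of size $n$. Assign the levels $1,\dots,T$ to the groups by a uniformly random cyclic shift. We condition on this shift until the last step of the proof. Write $\ell(i)$ for the level of worker $i$ and $\nu(i)\in\{0,\dots,n-1\}$ for its rank within its group.

For a table worker $i$ of level $j$, draw $\theta_i$ uniformly from $V_0=B(e_1/2,1/8)$. For every $p\in h_{j-1}\Lambda$ and $t=j,\dots,T$, draw a *digit* $D_{i,p,t}$ uniformly from $\mathcal D$. All draws are independent. Put

$$\xi_{i,p}=\sum_{t=j}^Ts_tD_{i,p,t},\qquad w_j=\frac{h_{j-1}}{24n},\qquad R_i=\frac{h_{j-1}}8+3\nu(i)w_j.$$

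Since $m\ge64$ and $n\le m/2$,

$$\|\xi_{i,p}\|\le2h_{j-1}/m^4,\qquad\|\xi_{i,p}\|/\lambda\le w_j,\qquad R_i+3w_j\le h_{j-1}/4.\tag{B.1}$$

Let $\chi_i$ equal $1$ on $[0,R_i+w_j]$, equal $0$ on $[R_i+2w_j,\infty)$, and be linear in between. With $\Psi_i(t)=\int_t^\infty u\chi_i(u)\,du$ and $q_{i,p}=p+\xi_{i,p}/\lambda$, define

$$f_i(x)=\langle\theta_i,x\rangle+\frac\lambda2\|x\|^2+\lambda\sum_{p\in h_{j-1}\Lambda}\Psi_i(\|x-q_{i,p}\|).$$

The other $m-nT$ workers hold equal shares of $\frac m4\|x\|^2-\langle\sum_{i\le nT}\theta_i,x\rangle$. Finally, define

$$p_1=0,\qquad S_j=\sum_{i:\,\ell(i)\le j}D_{i,p_{\ell(i)},j},\qquad p_{j+1}=p_j-h_jS_j,\qquad B_j=B(p_j,h_{j-1}/4).$$

By induction $p_j\in h_{j-1}\Lambda$, so these definitions make sense. The point $p_j$ depends only on digits of workers with level below $j$.

**Lemma B.2.** *The problem lies in $\mathcal F(2)$, the balls $B_1,\dots,B_{T+1}$ are nested, and $x^\star=p_{T+1}$. Moreover, for a table worker $i$ of level $j$ and $p\in h_{j-1}\Lambda$:*

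1. *if $\|x-p\|<R_i$, then $\nabla f_i(x)=\theta_i+\lambda p+\xi_{i,p}$;*
2. *if $\|x-p\|\ge R_i+3w_j$, then $\nabla f_i(x)$ does not depend on the digits $D_{i,p,t}$.*

*Proof.* By (B.1), the term indexed by $p$ is supported within distance $R_i+3w_j\le h_{j-1}/4$ of $p$. These supports are disjoint, and

$$\nabla f_i(x)=\theta_i+\lambda x-\lambda\sum_p\chi_i(\|x-q_{i,p}\|)(x-q_{i,p}).$$

Statements 1 and 2 follow because $\|q_{i,p}-p\|\le w_j$.

The gradient is continuous and piecewise smooth. At distance $t$ from the relevant $q_{i,p}$, the Hessian has tangential eigenvalue $\lambda(1-\chi_i(t))$ and radial eigenvalue $\lambda(1-\chi_i(t)-t\chi_i'(t))$. Both lie in $[0,\lambda(1+6n)]\subseteq[0,1]$. Also, $\nabla f_i(0)=\theta_i+\xi_{i,0}$ has norm at most $1$. The other workers satisfy Assumption 2.1 because $m-nT\ge m/2\ge nT$, and their sum is $(m/2)$-strongly convex.

Since $\|S_t\|\le m^9/2$,

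$$\|p_t-p_j\|\le h_{j-1}/m^4\qquad\text{for }t>j.\tag{B.2}$$

So the balls are nested, and statement 1 applies to every table worker with $x=p_{T+1}$ and $p=p_{\ell(i)}$. Next, $a_{j-1}=a_j+\lambda n$ gives by induction

$$a_jp_{j+1}+\lambda n\sum_{t\le j}p_t+\sum_{t\le j}s_tS_t=0,\qquad0\le j\le T.$$

For $j=T$, the left side is $\nabla f(p_{T+1})$. ∎

**Information at one scale.** Let $D_1,\dots,D_T$ be independent and uniform on $\mathcal D$, and let $W$ be an independent list of $N-1$ independent seeds. Write $Y_i(g)$ for the list of messages that worker $i$ produces from the same input $g$ with these seeds. Define

$$I_{i,j}(v)=I\Big(D_j\,;\,Y_i\Big(v+\sum_{t\ge j}s_tD_t\Big)\,\Big|\,W\Big).$$

**Lemma B.3.** *For each table worker $i$ there are numbers $\bar I_{i,1},\dots,\bar I_{i,T}\ge0$, independent of the assignment of levels, such that $\sum_j\bar I_{i,j}\le(N-1)b$ and*

$$\mathbf E\,I_{i,j}(\theta_i+z)\le2\bar I_{i,j}\qquad\text{for every fixed }z\text{ with }\|z\|\le1/(dm^4).$$

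*Proof.* Let $V_1=B(e_1/2,\frac18+\frac1{16d})$. Its volume is at most twice that of $V_0$. Put $y_j=\sum_{t<j}s_tD_t$, so that $\|y_j\|\le2/(dm^4)$. For $v$ uniform on $V_1$ and independent of the digits, set $\bar I_{i,j}=\mathbf E\,I_{i,j}(v+y_j)$.

For each fixed $v\in V_1$, the chain rule gives

$$\sum_{j=1}^T\mathbf E\,I_{i,j}(v+y_j)=I\big(D_1,\dots,D_T;Y_i(v+y_{T+1})\mid W\big)\le(N-1)b.$$

The inequality holds because $1/4\le\|v+y_{T+1}\|\le1$ and entropy is at most the expected length of a prefix-free code. Averaging over $v$ proves the first claim.

For every value of $y_j$, we have $V_0+z\subseteq V_1+y_j$. Since $I_{i,j}\ge0$, its average over $V_0+z$ is at most twice its average over $V_1+y_j$. Taking the expectation over $y_j$ proves the second claim. ∎

**Lemma B.4.** *For every master and every $j\le T$,*

$$\mathbf P(\text{level }j\text{ is fast})\le\frac18+\frac1n\sum_{i:\,\ell(i)=j}\frac{2\bar I_{i,j}+1}{6d\log m}.$$

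*Proof.* For each worker $i$ of level $j$, consider the shell

$$Z_i=\{x:R_i\le\|x-p_j\|<R_i+3w_j\}.$$

Let $A_i$ be the event that $k_j<\infty$ and one of $x_{k_j},\dots,x_{k_j+N-1}$ lies in $Z_i$. The $n$ shells are disjoint, so

$$\frac1n\sum_{i:\,\ell(i)=j}\mathbf P(A_i)\le\frac Nn=\frac18.\tag{B.3}$$

Fix one such worker $i$, and let $U=(D_{i,p_j,t})_{t\ge j}$. Condition on the master's coins and on all random variables of the problem except $U$. This fixes $p_j$ and leaves $U$ uniform.

No other worker's loss depends on $U$. By Lemma B.2, neither does $\nabla f_i$ outside $B_j$. Hence the event $\{k_j=k\}$ is determined by $\omega_1,\dots,\omega_{k-1}$. Condition further on $k_j=k<\infty$ and on these seeds. Then $U$ and $W=(\omega_k,\dots,\omega_{k+N-2})$ are independent and have their original laws.

Put $g=\theta_i+\lambda p_j+\xi_{i,p_j}$. Define a *shadow run* of the same master, in which worker $i$ uses $g$ in place of its gradient at every point of $B(p_j,R_i+3w_j)$. Lemma B.2 has two consequences, both valid for any delays:

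- the shadow iterates with indices $k,\dots,k+N-1$ are functions of $(W,Y_i(g))$;
- unless $A_i$ occurs, they equal the true iterates.

Under our conditioning, $p_{j+1}$ is a constant minus $h_jD_{i,p_j,j}$. Different values of this digit therefore give disjoint balls $B_{j+1}$. The shadow run thus produces a list of at most $N$ candidates for the digit. The list contains the true value whenever level $j$ is fast and $A_i$ does not occur.

By Fano's inequality for lists, the list contains the true value with conditional probability at most

$$\frac{I_{i,j}(\theta_i+\lambda p_j)+1}{\log(|\mathcal D|/N)}\le\frac{I_{i,j}(\theta_i+\lambda p_j)+1}{6d\log m}.$$

Now remove the conditioning. The vector $\theta_i$ is independent of $p_j$, and $\|\lambda p_j\|\le1/(dm^4)$ by (B.2). Lemma B.3 gives

$$\mathbf P(\text{level }j\text{ is fast})\le\mathbf P(A_i)+\frac{2\bar I_{i,j}+1}{6d\log m}.$$

Average over $i$ and use (B.3). ∎

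To finish, sum Lemma B.4 over $j$ and average over the cyclic shift. Each table worker receives each level with probability $1/T$. The expected number of fast levels is therefore at most

$$\frac T8+\frac{2(N-1)b+T}{6d\log m}\le\frac T8+\frac T{36}+\frac{(N-1)b}{3d\log m}.$$

If $T=2K$, then $N=1$ and the last term vanishes. Otherwise $N-1\le2K/T$ and $T^2\ge8Kb/(d\log m)$, so the last term is at most $T/12$. In both cases the total is below $T/4$.

Lemma A.1 yields $\varepsilon_K\ge h_T/4=m^{-13T}/(4d)$. The theorem follows from $T\le1+\sqrt{8Kb/(d\log m)}$ and $13\sqrt8<37$. ∎

## Appendix C. Proof of Theorem 4.2

Let $\Pi$ be the projection onto $\{\|x\|\le\kappa\}$. On this set all component gradients have norm at most $2\kappa$. Put $\delta=\varepsilon/(64\kappa)$ and choose a $\delta$-net of $\{\|v\|\le2\kappa\}$ indexed by $\beta=\lceil d\log(6\kappa/\delta)\rceil\le C_\kappa dJ$ bits. Let $p=\min\{1,b/(4\beta)\}$.

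**The quantizer.** The seed consists of independent Bernoulli($p$) variables $z_0,\dots,z_m$. If $z_0=1$ or $z_i=1$, worker $i$ sends a one followed by the index of a nearest net point. Otherwise it sends a zero. The expected length is at most $1+2p\beta\le b$. Write $\hat g_i(x)$ for the net point assigned to $\nabla f_i(x)$.

Put $\eta=m^{-1/4}$. If the constant in the hypothesis is large enough, then $p\ge m^{-1/2}$, so $(pm)^{-1/2}\le\eta$, and also $3\kappa\eta\le m^{-1/8}\le1/2$.

**The master.** It works in epochs, starting from $y_0=0$. In each epoch it publishes $y_0$ until a round with $z_0=1$ reveals every $\hat g_i(y_0)$. It then performs $t^\star=\lceil2\kappa\ln(1/\eta)\rceil$ steps, using one new round for each:

$$y_{t+1}=\Pi(y_t-G_t),\qquad G_t=\frac1m\sum_i\hat g_i(y_0)+\frac1{pm}\sum_iz_i\big(\hat g_i(y_t)-\hat g_i(y_0)\big).$$

The next epoch starts at $y_{t^\star}$.

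**The analysis.** Given the past, the mean of $G_t$ is within $\delta$ of $\nabla f(y_t)/m$. Its variance is at most $\eta^2(\|y_t-y_0\|+2\delta)^2$. Let $u_t=(\mathbf E\|y_t-x^\star\|^2)^{1/2}$. Minkowski's inequality gives

$$u_{t+1}\le\Big(1-\frac1\kappa\Big)u_t+\delta+\eta(u_t+u_0+2\delta)\le\Big(1-\frac1{2\kappa}\Big)u_t+\eta u_0+2\delta.$$

Therefore $u_{t^\star}\le3\kappa\eta u_0+4\kappa\delta\le m^{-1/8}u_0+4\kappa\delta$.

After $S=\lceil8\log(8\kappa/\varepsilon)/\log m\rceil$ epochs, the root mean square error is at most $\kappa m^{-S/8}+8\kappa\delta\le\varepsilon/4$. The error then exceeds $\varepsilon$ with probability at most $1/16$. Since $\log m\le J$, the expected number of rounds is

$$S(1/p+t^\star)\le C_\kappa\Big(J+\frac{dJ^2}{b\log m}\Big).$$

Stopping after eight times this number adds at most $1/8$ to the failure probability. ∎

*Remark.* To obtain a sign-preserving URQ, replace the net by unbiased randomized rounding of each coordinate of $v\ne0$ to the grid of width $2^{\lceil\log\|v\|\rceil}\delta/(4\kappa\sqrt d)$. When the rounded vector is sent, let $Q(v)$ be that vector divided by the probability of sending it. Otherwise, and for $v=0$, let $Q(v)=0$.

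The rounding error is still at most $\delta$ for $\|v\|\le2\kappa$. The rounded vector takes $O_\kappa(dJ)$ bits plus an exponent, which is bounded on the shell of Definition 3.1. After adjusting $\beta$ by a constant factor, the proof applies conditionally on the rounding coins.

## Appendix D. Proof of Corollary 4.3

The upper bound is Theorem 4.2, because $J\le dJ^2/(b\log m)$ when $b\le dJ/\log m$.

For the lower bound, suppose that $\varepsilon_K(M,\mathcal F(\kappa))\le\varepsilon$. If $K>m/64$, the hypothesis on $m$ gives $K\ge dJ^2/(64b)$. Otherwise Theorem 4.1 applies, since $\mathcal F(2)\subseteq\mathcal F(\kappa)$. It gives

$$37\sqrt{bK\log m/d}\ge J-\log(4d\,m^{13})\ge J/2.$$

In both cases $K\ge dJ^2/(74^2\,b\log m)$. ∎

## Appendix E. Proof of Theorem 5.1

Fix $N\ge2$. For independent points $u,u'$ uniform on $B(v,r)$ and an independent seed, define

$$\operatorname{osc}(v,r)=\mathbf P\big(M_1(u,\omega)\ne M_1(u',\omega)\big).$$

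For each $\omega$, the map $M_1(\cdot,\omega)$ has countably many level sets. Almost every $v$ is a Lebesgue density point of its own level set. Dominated convergence gives

$$\int_{\|v\|\le1}\operatorname{osc}(v,r)\,dv\to0\qquad\text{as }r\to0.\tag{E.1}$$

**The random problem.** Fix a smooth function $\psi$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$. Put $\rho_l=1-l/(2N)$ and $\chi_l(t)=\psi(2N(t-\rho_l))$. Let $\eta=c_0/N^2$ for a small absolute constant $c_0\le1/4$.

Set $T=\lceil2K/N\rceil$ and $r_{j+1}=\eta r_j/(4mN)$, where $r_1\le1$ is chosen below. Draw independently $\theta$ uniform on $B(0,1/2)$ and $\xi_{j,l}$ uniform on $B(0,\eta r_j)$, for $j\le T$ and $l\le N$. Define

$$p_1=0,\qquad p_{j+1}=p_j-\frac2m\sum_{l=1}^N\xi_{j,l},\qquad B_j=B(p_j,r_j),$$

$$\Phi_j(x)=\sum_{l=1}^N\chi_l\big(\|x-p_j\|/r_j\big)\langle\xi_{j,l},x-p_j\rangle.$$

The losses are

$$f_1(x)=\tfrac14\|x\|^2+\langle\theta,x\rangle+\sum_{j=1}^T\Phi_j(x),\qquad f_i(x)=\tfrac14\|x\|^2-\frac{\langle\theta,x\rangle}{m-1}\quad(i\ge2).$$

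The function $\Phi_j$ vanishes outside $B_j$. It is affine on $B(p_j,r_j/2)$, which contains $B_{j+1}$. So at any point, at most one term $(j,l)$ has a nonzero Hessian. That Hessian has norm $O(N^2\eta)$, which is at most $1/4$ for small $c_0$. In particular $\|\nabla\Phi_j\|\le r_j/4$. It follows that the problem lies in $\mathcal F^+(4)$ and that $x^\star=p_{T+1}$.

Let $f_1^{(j)}$ be $f_1$ with the levels above $j$ removed, and put

$$v_j=\theta+p_j/2+\sum_{t<j}\sum_l\xi_{t,l}.$$

Then $\nabla f_1^{(j)}$ maps $B_j$ into $B(v_j,r_j)$. The vector $v_j$ is $\theta$ plus an independent shift of norm at most $1/2$. It therefore lies in the unit ball and has a density bounded independently of $j$. By (E.1), we can choose $r_1$, independently of $K$ and of the master, so that

$$N\eta^{-d}\,\mathbf E\operatorname{osc}(v_j,r_j)\le1/8\qquad\text{for all }j.\tag{E.2}$$

**One level.** Condition on $\theta$, the levels below $j$, the master's coins, the event $k_j=k<\infty$ and the seeds before round $k$. The vectors $\xi_{j,l}$ keep their original law, since they do not affect $f_1$ outside $B_j$.

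Draw an independent point $u$ uniform on $B(v_j,r_j)$, and define a shadow run. For $l=1,\dots,N-1$, let $y_l$ be the point at which worker 1 is evaluated in its round $k+l-1$.

- If $\|y_l-p_j\|\ge\rho_lr_j$, the worker uses its true gradient. Among the unknown vectors, this involves only $\xi_{j,1},\dots,\xi_{j,l}$.
- Otherwise, the worker uses $u$ in place of its gradient.

By induction, $y_l$ does not depend on $\xi_{j,l},\dots,\xi_{j,N}$.

In the second case, $\nabla f_1^{(j)}(y_l)$ equals $\xi_{j,l}$ plus terms that do not depend on $\xi_{j,l}$. Given $u$, the earlier seeds and the other vectors, it is uniform on a ball of radius $\eta r_j$ inside $B(v_j,r_j)$. The current seed is independent of all these variables. Thus the message computed from this gradient differs from the shadow message with probability at most $\eta^{-d}\operatorname{osc}(v_j,r_j)$.

The shadow iterates with indices $k,\dots,k+N-1$ do not depend on $\xi_{j,N}$. Each therefore lies in $B_{j+1}$ with probability at most $(mr_{j+1}/(2\eta r_j))^d\le1/(8N)$.

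Suppose that no message differs and none of these iterates lies in $B_{j+1}$. Since $\nabla f_1=\nabla f_1^{(j)}$ outside $B_{j+1}$, the true and shadow iterates agree up to index $k+N-1$, and level $j$ is not fast. A union bound and (E.2) show that level $j$ is fast with probability at most $1/4$.

Lemma A.1 now gives $\varepsilon_K\ge r_{T+1}$. Hence

$$\liminf_{K\to\infty}\varepsilon_K^{1/K}\ge\Big(\frac{c_0}{4mN^3}\Big)^{2/N}.$$

The right side tends to $1$ as $N\to\infty$. The reverse inequality follows from $\varepsilon_K\le4$, which is achieved by outputting $0$. ∎

## Appendix F. Proof of Theorem 5.2

Put $G=2\kappa$ and $H_A(w)=e^{A(w+G)}$. Numbers $A_1<A_2<\cdots$ are chosen below.

**The quantizer.** The seed selects $n\ge1$ with probability $2^{-n}$. It also selects a coordinate $l$, a sign $\sigma$ and one of two bit positions, all uniformly. The message is that bit of

$$\lfloor H_{A_n}(\sigma v^l)\rfloor\bmod4.$$

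By repeating an iterate, the master can read the residue for any prescribed $(n,l,\sigma)$ in at most $8d\,2^n$ expected rounds.

**Lemma F.1.** *Suppose the master knows that $w_0=\partial_lf_i(x)$ lies in $[a,a+D]\subseteq[-G,G]$, and that $D\ge6\ln(8\kappa)/A_n$. Using $O(\kappa d\,2^n)$ expected rounds, it can find, without error, a subinterval of length $5D/6$ that contains $w_0$.*

*Proof.* Write $A=A_n$ and $H=H_A$. For a threshold $t\in[-G,G]$, put $\Delta=1/H'(t)\le1/A$. The function $w(u)=\partial_lf_i(x+u\Delta e_l)$ has slopes in $[\Delta/\kappa,\Delta]$. The master reads the residues at $u=0$ and at a uniform $u\in[0,1]$. We say that the test *fires* if they differ by $2$ modulo $4$.

If $w_0\le t-1/A$, then $0\le H(w(u))-H(w_0)\le1$, and the test cannot fire.

If $w_0\ge t+\ln(8\kappa)/A$, then $S=\Delta H'(w_0)\ge8\kappa$. The map $u\mapsto H(w(u))$ has slopes in $[S/\kappa,eS]$, so its range is an interval of length at least $S/\kappa\ge8$. At least one eighth of this interval has the required residue. The test therefore fires with probability at least $1/(8e\kappa)$.

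Using $\sigma=-1$ and the direction $-e_l$ gives the same test for $-w_0$. Alternate between testing $w_0$ against $a+D/3$ and testing $-w_0$ against $-(a+2D/3)$. Depending on which half of the interval contains $w_0$, one of the two fires with probability at least $1/(8e\kappa)$ per attempt. If the first fires, then $w_0>a+D/6$. If the second fires, then $w_0<a+5D/6$. ∎

**The master.** Let $q=1-1/(2\kappa)$ and $\delta_s=q^s/(2\sqrt d)$. The master runs $y_{s+1}=\Pi(y_s-\hat G_s)$ from $y_0=0$, with $\Pi$ as in Appendix C. To form the estimate $\hat G_s$ of $\nabla f(y_s)/m$, it locates every $\partial_lf_i(y_s)$ in an interval of length at most $\delta_s$. The gradient error is then at most $q^s/2$, and induction gives

$$\|y_s-x^\star\|\le\kappa q^s.$$

Consequently $\|y_{s+1}-y_s\|\le2\kappa q^s$. Each partial derivative at $y_{s+1}$ is thus already known to within $O(\kappa\sqrt d)\,\delta_{s+1}$. A step needs a number of applications of Lemma F.1 that is bounded in terms of $d,m,\kappa$. If $A_n\ge6\ln(8\kappa)/\delta_s$, the first $s$ steps take at most $Cs\,2^n$ expected rounds, where $C=C(d,m,\kappa)$.

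Accuracy $e^{-\varphi_K}$ is reached after $s(K)=\lceil2\kappa(\varphi_K+\ln\kappa)\rceil=o(K)$ steps. Choose integers $K_1<K_2<\cdots$ such that $s(K)\le4^{-n}K$ for all $K\ge K_n$, and set $A_n=6\ln(8\kappa)/\delta_{K_{n+1}}$.

For $K_n\le K<K_{n+1}$, the master uses $A_n$ and completes $s(K)$ steps in at most $C2^{-n}K$ expected rounds. By Markov's inequality, it finishes within $K$ rounds with probability at least $3/4$ once $n$ is large. ∎
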